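# Teaching a Classroom of Independent Black-Box Markov Learners at Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a teacher who must bring $n$ Markov learners to their targets with one shared stream of instructions. Each learner has its own unknown dynamics, linear in $d$ known features. The learners move independently given the instructions, their states are observed, and each instruction has a known positive price. Let $C_\star$ be the expected cost of teaching everyone when all dynamics are known, maximized over reachable starting states. Although the class has $nd$ unknown parameters, we teach it with high probability at cost $\tilde O((d^2+d\log n)\,C_\star)$, without resets and without knowing $C_\star$. Earlier single-learner bounds give an overhead linear in $n$. Both terms are necessary, up to factors polylogarithmic in $d$ and the teaching horizon. When each learner has one of $N$ known types, $2\le N\le n$, the optimal overhead is $\Theta(N\log n)$. The main tool is a simulation theorem whose error per learner has no factor of the class size or the horizon. Our results concern teaching cost, not running time.

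## 1 Introduction

Machine teaching asks how cheaply a learner can be steered to a target. *Iterative Machine Teaching for Black-Box Markov Learners* (cited below as IMT) poses this question for a learner whose update rule is an unknown linear Markov kernel, and compares the cost with that of an informed teacher.

The applications behind that model involve many such processes at once. A lecture reaches many students. A student has many skills, and an exercise may strengthen one while the others fade. Each component has its own parameters, and all compete for the teacher's time. Viewed as one linear learner, a class of $n$ components can have dimension exponential in $n$. Taught one at a time, it costs up to $n$ times more than one component.

Estimating the components in parallel does not immediately help. An optimal classroom policy may react to every learner at every step. One badly modelled learner can then derail the rest, and small errors can add up over learners and over time. We show that the teacher can prevent both effects.

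| Method | Cost for $n$ linear learners |
|---|---|
| IMT, one learner at a time | $\tilde O(nd^2C_\star^2/c_{\min})$ |
| Di et al. (2023), one learner at a time | $\tilde O(nd^2C_\star)$ |
| **Theorem 1** | $\tilde O((d^2+d\log n)C_\star)$ |
| **Theorem 3** (lower bound) | $\Omega((d^2/\log d+d\log n)C_\star)$ |

Table 1: Teaching costs at constant confidence, where $c_{\min}$ is the least price of an instruction. In our row, $\tilde O$ hides only powers of $\log(2dC_\star/c_{\min})$.

**Our contributions.** For independent, fully observed learners and instruction-dependent costs, we prove the following.

- The overhead of not knowing the learners is logarithmic in their number (Theorem 1).
- The optimal policy of a model can be modified so that each learner is charged only for its own modelling error, however the instructions couple the learners (Theorem 2).
- The logarithm is unavoidable, even though $C_\star$ already includes waiting for the slowest learner (Theorem 3).
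- Over $K$ repeated episodes, the regret against the exact optimal joint policy has leading term $nd\sqrt K$, up to logarithms (Theorem 4).

## 2 Related Work

**Machine teaching.** Zhu et al. (2017) and Yeo et al. (2019) study classrooms of learners with specified update rules. IMT treats one learner with unknown dynamics. Its problem is one episode of a linear mixture stochastic shortest path, for which Di et al. (2023) already give $\tilde O(d^2C_\star)$. That is the closest earlier result, and we claim no new upper rate for $n=1$.

**Reinforcement learning with many components.** For tabular factored MDPs, the upper and lower regret bounds of Chen et al. (2021) differ by a factor $\sqrt n$. For restless bandits, Akbarzadeh and Mahajan (2022) obtain total regret scaling as $n^2$, or $n^{3/2}$ under a further assumption, against the Whittle policy. Wu et al. (2026) study weakly coupled MDPs with a simulator. These settings differ from ours: we assume independent components, but allow any joint instruction set and need no simulator or mixing condition.

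**Sources of the techniques.** Theorem 2 builds on attacks against collective coin flipping. The idea of covertly replacing a few parties and tilting their messages along the increments of a value martingale is due to Haitner and Karidi-Heller (2020); see also Etesami et al. (2020). We use such a tilt to absorb unknown modelling errors. Hong et al. (2023) guide restless arms by simulated copies. Reweighting learners is familiar from collaborative PAC learning (Nguyen and Zakynthinou, 2018), where they share one target.

Our confidence sets combine universal portfolios (Cover, 1991; Blum and Kalai, 1999) with the conversion of Abbasi-Yadkori et al. (2012). Lemma 2 is an eluder-type count (Russo and Van Roy, 2013). Lemma 3 is a truncated form of the Hellinger chain rule (Jayram, 2009).

## 3 Problem Formulation

**Notations.** For distributions $p,q$, write $\mathrm{Hel}^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. State and instruction sets are finite, and their sizes never enter the bounds.

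### 3.1 Classrooms of Markov Learners

Learner $i\in[n]$ has a state set $\mathcal H_i$, an absorbing target $h_i^\star$, and an unknown kernel $P_i^\star$. At step $t$ the teacher sees all states and chooses $x_t\in\mathcal X$. The learners then move independently:
$$h^i_{t+1}\sim P_i^\star(\cdot\mid h^i_t,x_t).$$
A learner at its target is *taught*.

**Example 1 (Lecture).** The instruction is one example shown to all students.

**Example 2 (Limited tutoring).** The instruction assigns exercises to students, and $\mathcal X$ encodes any constraint on such assignments.

**Example 3 (Many skills).** The components are the independent skills or flashcards of one student.

### 3.2 The Teacher's Objective

Instruction $x$ has a known price $c(x)\ge c_{\min}>0$. Unlike in IMT, the price does not depend on the state. The teacher pays until every learner is taught, and cannot reset anyone.

For each joint state reachable under $P^\star=(P_1^\star,\dots,P_n^\star)$, consider the least expected cost of teaching everyone when $P^\star$ is known. Let $C_\star$ be the maximum of these costs. The *overhead* of a teacher is its cost divided by $C_\star$.

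## 4 Preliminaries and Background

**Assumption 1 (Teachable class).** $0<C_\star<\infty$.

This concerns only the true class. Other candidate classes may be unteachable.

**Assumption 2 (Known families).** Each $P_i^\star$ lies in a known family $\mathcal M_i$, and one of the following holds.

- **Linear:** $\mathcal M_i$ consists of all transition kernels $\langle\phi_i(h'\mid h,x),\theta\rangle$, $\theta\in\mathbb R^d$, for a known feature map $\phi_i$.
- **Finite:** $|\mathcal M_i|\le N$.

We need no norm bounds and no initial estimate.

**Definition 1 (Session).** A session consists of an initial joint state, a finite nonempty set $\mathcal A$ of instruction sequences, and a loss. The teacher instructs adaptively and must stop at some $\mathbf x\in\mathcal A$. With $\mathbf h^i$ the trajectory of learner $i$, the loss is
$$L=\ell_0(\mathbf x)+\sum_i w_i\,\ell_i(\mathbf x,\mathbf h^i),$$
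where $\ell_0$ is any real function, $w_i>0$, and $\ell_i\in[0,1]$.

For a model $P=(P_1,\dots,P_n)$, let $\mathrm{OPT}(P)$ be the least expected loss when the learners follow $P$. For two kernels of learner $i$, their discrepancy along its realized trajectory in the session is
$$D_i(P_i,Q_i)=\sum_t\mathrm{Hel}^2\big(P_i(\cdot\mid h^i_t,x_t),\,Q_i(\cdot\mid h^i_t,x_t)\big).$$

A *record* $g$ is a partial history of a session, in which each instruction is followed by the new states of learners $1,\dots,n$, one entry at a time. Backward induction defines the optimal expected loss $V(g)$ under $P$ at every record, including records of probability zero. We write $gy$ for $g$ with the entry $y$ appended.

## 5 Teaching a Black-Box Classroom: Algorithm and Analysis

### 5.1 Algorithm

**Parameter learning.** Suppose learner $i$ has made transitions from the state–instruction pairs $z_1,\dots,z_t$. Put the uniform prior on $\mathcal M_i$. In the linear case this means normalized volume within the affine hull of this compact convex set. Let $\bar P_s$ be the posterior mean kernel before transition $s$, and set
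$$\mathcal C_i=\Big\{P_i\in\mathcal M_i:\ \sum_{s\le t}\mathrm{Hel}^2\big(P_i(\cdot\mid z_s),\bar P_s(\cdot\mid z_s)\big)\le\beta(t)\Big\},\qquad \beta(t)=r(t)+2\ln\frac{2n}\delta. \tag{1}$$
Here $r(t)=1+d\ln(t+1)$ in the linear case and $r(t)=\ln N$ in the finite case.

**Teaching.** Within a session the teacher follows the optimal policy of a model, but runs it on a record that it occasionally edits.

> **Algorithm 1: Teaching from an edited record**
>
> **Input:** a session, a model $P$, and $\kappa\in(0,1/100]$.
>
> 1. Let $g$ be the initial record and set all $S_i=M_i=0$. Nobody is *rejected*. Call $i$ *frozen* if $|S_i|\ge1/(4\kappa)$.
> 2. Take the optimal decision for $P$ at $g$, breaking ties by a fixed rule. Either stop, or give the chosen instruction $x$ to the real class and append it to $g$.
> 3. For $i=1,\dots,n$, let $p=P_i(\cdot\mid h,x)$, where $h$ is the last recorded state of $i$. If $i$ is frozen, append $y\sim p$. Otherwise:
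>    - For every $y$, put $S^y=S_i+\big(V(gy)-V(g)\big)/w_i$ and $M^y=\max\{M_i,S^y\}$.
>    - If $i$ is not rejected, let $y$ be its real new state. Accept $y$ with probability $(1-\kappa M^y)/(1-\kappa M_i)$. Failing that, reject $i$ for the rest of the session.
>    - If $i$ is rejected, now or earlier, draw $y$ with probability proportional to $p(y)(M^y-S^y)$. Use $p$ if all these weights vanish.
>    - Append $y$ and set $(S_i,M_i)\leftarrow(S^y,M^y)$.
> 4. Return to step 2.

Between sessions, the teacher lowers the priority of any learner that has just visited poorly understood states.

> **Algorithm 2: Black-box classroom teaching**
>
> **Input:** $\delta\in(0,1/2]$. Set all $w_i=1$. While the set $U$ of untaught learners is nonempty:
>
> 1. Compute $\mathcal C_i$ for $i\in U$ from its real transitions. Let $W=\sum_{i\in U}w_i$.
> 2. For a budget $b$, consider the session on $U$ that allows all sequences of price at most $b$, with loss equal to the weight left untaught. Choose the least $b$ for which some $P\in\prod_{i\in U}\mathcal C_i$ has $\mathrm{OPT}(P)\le W/4$, and choose such a $P$. Abort if there is none.
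> 3. Run Algorithm 1 with $\kappa=1/100$.
> 4. *Flag* $i\in U$ if two kernels in the set $\mathcal C_i$ of step 1 have $D_i\ge10^{-5}$ on this session. Halve the weight of each flagged learner.

### 5.2 Theoretical Analysis

**Lemma 1.** *Under Assumption 2, with probability at least $1-\delta/2$, we have $P_i^\star\in\mathcal C_i$ for all $i$ at all times.*

**Theorem 1.** *Under Assumptions 1 and 2, let $\Lambda=\ln(2dC_\star/c_{\min})$. With probability at least $1-\delta$, Algorithm 2 teaches every learner at total cost*
$$O\Big(C_\star\Big(d^2\Lambda^2+d\Lambda\log\frac n\delta\Big)\Big)\ \ \text{(linear case)},\qquad O\Big(C_\star N\log\frac{nN}\delta\Big)\ \ \text{(finite case)}.$$

IMT also considers *epiphany learners*, which jump to the target with probability at least $1-\gamma>0$ at every step. For them no price floor is needed.

**Corollary 1.** *If all learners are epiphany learners, Theorem 1 holds for nonnegative prices with $\Lambda=\ln(2d/(1-\gamma))$, provided sessions are capped at $\lceil3/(1-\gamma)\rceil$ steps.*

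Both results rest on the following simulation theorem, which needs neither assumption.

**Theorem 2.** *Fix a session, a model $P$ and $\kappa\in(0,1/100]$. If the learners really follow arbitrary kernels $Q_1,\dots,Q_n$, independently given the instructions, then Algorithm 1 satisfies*
$$\mathbb E\,L\ \le\ \mathrm{OPT}(P)+\sum_{i=1}^n w_i\Big(3\kappa+\frac{200}{\kappa}\,\mathbb E\min\{1,D_i(P_i,Q_i)\}\Big).$$

Suppose that all weights are one, all $D_i\le\eta^2$, and the session has $H$ steps. Comparing joint trajectory laws gives error of order $\eta\sqrt n$ per learner. Summing one-step total variation distances gives $\eta\sqrt H$. Theorem 2 with $\kappa\asymp\eta$ gives $O(\eta)$. Moreover, a learner whose model is completely wrong contributes only $O(w_i/\kappa)$ to the bound.

The reason is as follows. Let $\sigma$ be the standard deviation of $S_i$, the cumulative effect of learner $i$ on the value. Modelling error costs about $\eta\sigma$, and rejection costs about $\kappa\sigma$. Editing tilts the record by exactly $1-\kappa S_i$, which gains $\kappa\sigma^2$. The gain is quadratic, so we never have to bound $\sigma$.

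### 5.3 Lower Bounds

**Theorem 3.** *Let $d,n\ge2$. In each case below there are known families, with unit prices, such that every teacher pays the stated cost with probability at least $1/2$ on some teachable class.*

*(a) Each learner has one of $d$ types, $C_\star=O(\log n)$, and the cost is $\Omega(C_\star\,d\log n)$.*

*(b) The families are linear of dimension $d$, $C_\star=O(\log d)$, and the cost is $\Omega(C_\star\,d^2/\log d)$.*

Any $d$ types lie in a linear family of dimension $d$. Thus both terms of Theorem 1 are necessary up to powers of $\Lambda$, and $\Lambda=O(\log(2d\log n))$ on these instances. For $2\le N\le n$ types and $\delta=1/4$, the upper and lower bounds match at $\Theta(N\log n)$.

## 6 Repeated Teaching

Now repeat a fixed session $K\ge2$ times, restarting from the same initial state with the same unknown kernels. This covers episodic restless bandits and weakly coupled MDPs with observed states, known losses and heterogeneous linear arms.

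**Theorem 4.** *Suppose the families are linear, all $w_i=1$, and the session has at most $H\ge1$ steps. Put $\Lambda_K=\ln(2dHK)$ and $\Xi=d\Lambda_K^2(d\Lambda_K+\ln n)$. There is a teacher whose losses $L_1,\dots,L_K$ satisfy*
$$\sum_{k=1}^K\mathbb E\,L_k-K\,\mathrm{OPT}(P^\star)=O\big(n\sqrt{\Xi K}+n\,\Xi\big).$$

The leading term is optimal up to logarithms. For one learner and large $K$, there is a prior under which every algorithm has regret $\Omega(d\sqrt K)$ (Zhou and Gu, 2022). Draw $n$ separately instructed learners independently from that prior. A teacher of one learner can simulate the others, so the regrets add to $\Omega(nd\sqrt K)$.

## 7 Conclusion

For independent, observed linear Markov learners with shared instructions, the overhead of black-box teaching is $d^2+d\log n$, up to powers of $\Lambda$. The teacher achieves this by editing what its policy sees, so that no learner's modelling error can do much harm to the others.

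## A Appendix: Additional Discussions

Sections B–F contain the proofs.

**Limitations.** Our teacher plans exactly for the joint system and searches over confidence sets, so it is not computationally efficient. The absolute constants are large. Interacting learners, hidden states, misspecified families and state-dependent prices are outside Theorem 1.

**Future directions.** It remains to find the exact power of $\Lambda$, and to determine which interactions between learners preserve logarithmic overhead.

## B Proof of Lemma 1

Fix $i$ and let $y_s$ be the outcome of transition $s$. The product $\prod_{s\le t}\bar P_s(y_s\mid z_s)$ is the prior average of the likelihood. We claim that
$$\prod_{s\le t}\bar P_s(y_s\mid z_s)\ \ge\ e^{-r(t)}\prod_{s\le t}P_i^\star(y_s\mid z_s).\tag{2}$$
This is immediate in the finite case. In the linear case put $\alpha=1/(t+1)$. The set $(1-\alpha)P_i^\star+\alpha\mathcal M_i\subseteq\mathcal M_i$ has prior mass at least $\alpha^d$. Each of its members has likelihood at least $(1-\alpha)^t\ge1/e$ times that of $P_i^\star$. This proves (2).

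Since $\sum_y\sqrt{p(y)q(y)}=1-\mathrm{Hel}^2(p,q)/2\le e^{-\mathrm{Hel}^2(p,q)/2}$, the process
$$\prod_{s\le t}\sqrt{\frac{\bar P_s(y_s\mid z_s)}{P_i^\star(y_s\mid z_s)}}\ \exp\Big(\tfrac12\mathrm{Hel}^2\big(P_i^\star(\cdot\mid z_s),\bar P_s(\cdot\mid z_s)\big)\Big)$$
is a nonnegative supermartingale starting at one. By Ville's inequality it stays below $2n/\delta$ except with probability $\delta/(2n)$. Taking logarithms and using (2) gives $P_i^\star\in\mathcal C_i$. A union bound over $i$ finishes the proof. ∎

## C Proof of Theorem 1 and Corollary 1

We first show that one learner cannot be flagged often.

**Lemma 2.** *Let $\mathcal M$ be one of the families and $P^\circ\in\mathcal M$. Let $Z_1,\dots,Z_R$ be lists of at most $H\ge1$ state–instruction pairs each, and put*
$$D^k(P)=\sum_{z\in Z_k}\mathrm{Hel}^2\big(P(\cdot\mid z),P^\circ(\cdot\mid z)\big).$$
*Let $0<\epsilon\le1\le\Gamma$. Suppose $P^1,\dots,P^R\in\mathcal M$ satisfy $D^k(P^k)\ge\epsilon$ and $\sum_{j<k}D^j(P^k)\le\Gamma$ for every $k$. Then $R=O\big(d\log(2dH/\epsilon)\,\Gamma/\epsilon\big)$ in the linear case, and $R\le N(1+\Gamma/\epsilon)$ in the finite case.*

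*Proof.* Each kernel can occur at most $1+\Gamma/\epsilon$ times, which settles the finite case.

For the linear case, let $\psi_p(v)=\min\{v/p,\sqrt v\}$ for $p>0$, and $\psi_0(v)=\sqrt v$. These functions are increasing, concave and zero at zero, hence subadditive. For $u\ge-p$,
$$\psi_p(u^2)/6\ \le\ (\sqrt{p+u}-\sqrt p)^2\ \le\ \psi_p(u^2),\tag{3}$$
because $(\sqrt{p+u}+\sqrt p)^2$ lies between $\max\{p,|u|\}$ and $6\max\{p,|u|\}$.

Put $\lambda=(\epsilon/(4dH))^2$. Choose an integer $B\ge2$ with $d\log_2(1+B/\lambda)\le B/2$ and $B=O(d\log(2dH/\epsilon))$. We may assume $R\ge B$.

Fix $J\subseteq[R]$ of size $B$. The differences $u_k=P^k-P^\circ$, $k\in J$, span a space of dimension $m\le d$. Choose among them a basis $b_1,\dots,b_m$ of maximum volume. By Cramer's rule, every $u_k$ has coordinates in $[-1,1]$ in this basis. In these coordinates put
$$\Sigma_k=\lambda I+\sum_{l\in J,\ l>k}u_lu_l^\top.$$
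As the terms $u_ku_k^\top$ are added in decreasing order of $k$, the determinant grows from $\lambda^m$ to at most $(\lambda+B)^m$. It more than doubles whenever $u_k^\top\Sigma_k^{-1}u_k>1$. So at least $B/2$ indices have $u_k^\top\Sigma_k^{-1}u_k\le1$.

For such an index $k$, Cauchy–Schwarz gives, at every entry $a=(z,h')$,
$$u_k(a)^2\le\lambda\sum_j b_j(a)^2+\sum_{l\in J,\ l>k}u_l(a)^2.$$
Apply $\psi_{P^\circ(a)}$ and sum over $z\in Z_k$ and all $h'$. Using (3) and $\sum_{h'}|b_j(z,h')|\le2$, we get
$$\epsilon\le D^k(P^k)\le2\sqrt\lambda\,dH+6\sum_{l\in J,\ l>k}D^k(P^l).$$
The first term on the right is $\epsilon/2$. Hence $\sum_{k<l,\ k,l\in J}D^k(P^l)\ge B\epsilon/24$.

The corresponding sum over all pairs in $[R]$ is at most $R\Gamma$. Averaging over $J$ yields
$$\frac{B(B-1)}{R(R-1)}\,R\Gamma\ge\frac{B\epsilon}{24},$$
so $R\le1+24B\Gamma/\epsilon$. ∎

*Proof of Theorem 1.* Call a session *sound* if $P_i^\star\in\mathcal C_i$ for all $i\in U$ at its start.

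**Cost of a sound session.** Run the informed optimal policy, stopping before its cost would exceed $4C_\star$. By Markov's inequality it teaches everyone with probability at least $3/4$. So step 2 does not abort, and chooses $b\le4C_\star$. The session has at most $H=4C_\star/c_{\min}$ steps.

**The weight contracts.** Condition on the history at the start of a sound session. Let $fW$ be the expected flagged weight, measured before halving. Let $W'$ be the untaught weight after step 4. An unflagged learner has $D_i(P_i,P_i^\star)<10^{-5}$. Theorem 2 therefore gives
$$\mathbb E\,W'\le\mathbb E\,L\le W\big(0.25+0.03+2\cdot10^4(10^{-5}+f)\big)=W(0.48+2\cdot10^4f).$$
The halving alone gives $\mathbb E\,W'\le W(1-f/2)$. Use the first bound if $f\le10^{-5}$ and the second otherwise. In both cases
$$\mathbb E\,W'\le\rho W,\qquad\rho=1-5\cdot10^{-6}.\tag{4}$$

**Individual weights stay large.** Fix $K$, and let $G$ be the event that all of the first $K$ sessions that take place are sound. Suppose that on $G$ learner $i$ is flagged in one of them. The square root of a sum of squared Hellinger distances obeys the triangle inequality. So one of the two flagging kernels has discrepancy at least $10^{-5}/4$ from $P_i^\star$ on that session. By (1), its total discrepancy from $P_i^\star$ on all earlier sessions is at most $4\beta(KH)$.

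Apply Lemma 2 to the sessions in which $i$ is flagged. Their number is at most a deterministic $R=O(B_0\,\beta(KH))$, where $B_0=d\Lambda$ or $B_0=N$. Thus on $G$ every weight stays at least $2^{-R}$.

**Termination.** Let $W_K$ be the untaught weight after $K$ sessions, taken to be zero if teaching has ended. Iterating (4) gives $\mathbb E[W_K\mathbf 1_G]\le n\rho^K$. Therefore
$$\Pr(G\text{ and someone is untaught after }K\text{ sessions})\le n2^R\rho^K.$$
This is at most $\delta/2$ once $K\ge c_1B_0\,\beta(KH)$, for an absolute constant $c_1$. Lemma 1 gives $\Pr(G)\ge1-\delta/2$.

In the finite case, $K=O(N\log(nN/\delta))$ suffices. In the linear case put $v=\ln(2n/\delta)$ and $K=\lceil c_2\,d\Lambda(d\Lambda+v)\rceil$. Then
$$\ln(KH+1)=O\big(\Lambda+\ln c_2+\ln(1+v/d)\big).$$
Since $d\ln(1+v/d)\le v$, we have $\beta(KH)=O((d\Lambda+v)\ln c_2)$. A large absolute constant $c_2$ therefore suffices. The total cost is at most $4C_\star K$. ∎

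*Proof of Corollary 1.* The price floor was used only to bound session length. Run the informed policy with budget $8C_\star$ and at most $H=\lceil3/(1-\gamma)\rceil$ steps. Each learner remains untaught with probability at most $1/8+\gamma^H\le1/8+e^{-3}<1/4$. So sound sessions have $b\le8C_\star$, and the rest of the proof is unchanged. ∎

## D Proof of Theorem 2

**Lemma 3.** *Let $\mathbb P,\mathbb Q$ be laws of a sequence of $T$ finitely valued variables, specified by their one-step conditional laws. Let $d_t$ be the squared Hellinger distance between the two conditional laws at step $t$, and $D=\sum_td_t$. Then $\mathrm{Hel}^2(\mathbb P,\mathbb Q)\le14\,\mathbb E_{\mathbb Q}\min\{1,D\}$.*

*Proof.* Work under $\mathbb Q$. Let $Y_t$ be the square root of the likelihood ratio $\mathbb P/\mathbb Q$ of the first $t$ variables. Given the past, $Y_t$ has mean $Y_{t-1}(1-d_t/2)$. Also, $Y_t^2$ is a supermartingale.

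Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ with $Y_t\ge2$ or $d_1+\dots+d_{t+1}>1$. Let $\tau=T$ if there is none. This is a stopping time, and
$$a:=2-2\,\mathbb EY_\tau=\mathbb E\sum_{t=1}^{\tau}Y_{t-1}d_t\le2\,\mathbb E\min\{1,D\}.$$
Since $\mathbb EY_\tau^2\le1$, we have $\mathbb E(Y_\tau-1)^2\le a$.

On $\{\tau<T\}$ there are two cases. If $Y_\tau\ge2$, then $Y_\tau\le2(Y_\tau-1)^2$. Otherwise $Y_\tau<2$ and $D>1$. Hence
$$\mathrm{Hel}^2(\mathbb P,\mathbb Q)=2-2\,\mathbb EY_T\le a+2\,\mathbb E[Y_\tau;\tau<T]\le5a+4\,\mathbb Q(D>1),$$
which proves the claim. ∎

*Proof of Theorem 2.* By independence, we may draw each learner's real move at its turn in step 3. Let $\mathbb Q$ be the law of the whole run, including real moves, rejections and recorded entries. Pad runs to a common length.

**Step 1: the increments are bounded.** At a turn of learner $i$ we have $|V(gy)-V(gy')|\le w_i$ for all $y,y'$. Indeed, a teacher at $gy'$ can privately simulate a copy of learner $i$ from $y$ and follow the optimal policy for $gy$. The instructions and the other learners then have the same law as from $gy$. Only the term $w_i\ell_i$ can differ.

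Since $V(g)=\sum_yp(y)V(gy)$, it follows that
$$|S^y-S_i|\le1,\qquad\sum_yp(y)S^y=S_i.\tag{5}$$
Freezing is permanent, so $|S_i|$, $M_i$ and $M^y$ are all at most $1/(4\kappa)+1\le1/(2\kappa)$. In particular, the acceptance probabilities are valid.

**Step 2: the loss splits over learners.** At the end of the run define
$$X_i=S_i+\mathbf 1\{i\text{ is rejected or frozen}\}\ \le\ 1/\kappa.$$
Optimal decisions do not change $V$. So the loss of the final record equals $\mathrm{OPT}(P)+\sum_iw_iS_i$ plus the increments of $V$ at frozen turns. Those increments have conditional mean zero.

The recorded instructions are the real ones. A learner that is neither rejected nor frozen has its real trajectory recorded. Hence
$$\mathbb E_{\mathbb Q}L\le\mathrm{OPT}(P)+\sum_iw_i\,\mathbb E_{\mathbb Q}X_i.\tag{6}$$

**Step 3: the law of the record.** Fix $i$ and define two further laws. In both, every learner $j\ne i$ still follows $Q_j$ and is edited by Algorithm 1.

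- Under $\mathbb P$, learner $i$ really follows $P_i$ and is edited by Algorithm 1.
- Under $\mathbb P_0$, its entries are drawn directly from $p$. The variables $S_i,M_i$ are updated and frozen as before.

Let $\omega$ consist of the current record together with the real moves and rejections of all learners other than $i$. We claim that at every stage
$$\mathbb P(\omega,\ i\text{ not rejected})=\mathbb P_0(\omega)(1-\kappa M_i),\qquad\mathbb P(\omega,\ i\text{ rejected})=\mathbb P_0(\omega)\,\kappa(M_i-S_i).\tag{7}$$
This holds initially. Teacher decisions, turns of other learners and frozen turns of $i$ have transition probabilities that depend only on $\omega$ and agree under both laws. They leave $S_i$, $M_i$ and the status of $i$ unchanged, so they preserve (7).

Consider an unfrozen turn of $i$, and measure mass in units of $\mathbb P_0(\omega)$. An unrejected learner is in its recorded state, so its real move has law $p$. The mass of accepting $y$ is therefore
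$$(1-\kappa M_i)\,p(y)\,\frac{1-\kappa M^y}{1-\kappa M_i}=p(y)(1-\kappa M^y).$$
By (7) and (5), the total mass is $1-\kappa S_i=\sum_yp(y)(1-\kappa S^y)$. So the mass rejected now or earlier is $\kappa\sum_yp(y)(M^y-S^y)$. The algorithm distributes it in proportion to these summands, and $y$ receives $\kappa p(y)(M^y-S^y)$. This proves (7).

**Step 4: moments under $\mathbb P$.** Under $\mathbb P_0$ the process $S_i$ is a martingale starting at zero. Let $\sigma^2$ be its final second moment. Doob's inequality gives $\mathbb E_{\mathbb P_0}M_i\le2\sigma$. By (7), the density of $\omega$ under $\mathbb P$ relative to $\mathbb P_0$ is $1-\kappa S_i\le3/2$. Hence
$$\mathbb E_{\mathbb P}S_i=-\kappa\sigma^2,\qquad\mathbb E_{\mathbb P}S_i^2\le\tfrac32\sigma^2,\qquad\mathbb P(i\text{ rejected})\le2\kappa\sigma.$$
By Markov's inequality, $\mathbb P(i\text{ frozen})\le24\kappa^2\sigma^2\le\kappa\sigma^2/4$. Therefore
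$$\mathbb E_{\mathbb P}X_i\le2\kappa\sigma-\tfrac34\kappa\sigma^2,\qquad\mathbb E_{\mathbb P}X_i^2\le2+3\sigma^2.$$

**Step 5: change of measure.** Put $\eta^2=\mathrm{Hel}^2(\mathbb P,\mathbb Q)$. Pointwise,
$$\mathbb Q-\mathbb P=(\sqrt{\mathbb Q}-\sqrt{\mathbb P})^2+2\sqrt{\mathbb P}\,(\sqrt{\mathbb Q}-\sqrt{\mathbb P}).$$
Multiply by $X_i$ and sum. Using $X_i\le1/\kappa$, Cauchy–Schwarz, and $2\eta\sqrt A\le\kappa A/12+12\eta^2/\kappa$, we obtain
$$\begin{aligned}\mathbb E_{\mathbb Q}X_i&\le\mathbb E_{\mathbb P}X_i+\frac{\eta^2}\kappa+2\eta\sqrt{2+3\sigma^2}\\&\le\kappa\Big(2\sigma-\frac{\sigma^2}2+\frac16\Big)+\frac{13\eta^2}\kappa\ \le\ 3\kappa+\frac{13\eta^2}\kappa.\end{aligned}$$
The one-step laws of $\mathbb P$ and $\mathbb Q$ differ only at real moves of learner $i$. So Lemma 3 gives $\eta^2\le14\,\mathbb E_{\mathbb Q}\min\{1,D_i(P_i,Q_i)\}$. Substituting into (6) completes the proof, since $13\cdot14\le200$. ∎

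## E Proof of Theorem 3

**Part (a).** If $d\ln n<60$, then $d$ and $n$ are bounded and the claim is trivial. Otherwise put $k_0=\lfloor d\ln n/60\rfloor$ and $H=\lceil\log_2(4n)\rceil$.

*Construction.* Learner $i$ has a type $\theta_i\in[d]$. An instruction $x\in\{0,\dots,d\}^n$ offers exercise $x_i$ to learner $i$, with $0$ meaning none. If $x_i=\theta_i$, the learner reaches its target with probability $1/2$. Other exercises do not teach it.

Let $s_i$ count the exercises delivered to learner $i$, and call $\sum_i(3/2)^{s_i}$ the *load*. Time is divided into days of $H$ steps. An instruction is void, and delivers nothing, if it would raise the load above 12 times its value at the start of the day. At the end of day $k_0+1$ everyone reaches the target.

The time, the counters and the day's initial load are known functions of the instruction sequence. Each untaught learner keeps a copy of them in its state. The learners therefore have finite state sets and move independently given the instructions.

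*Informed teacher.* From the start of a day, offer the right exercise to every untaught learner at every step. The number $G_i$ of exercises that such a learner needs is geometric, with $\mathbb E(3/2)^{G_i}=3$. By Markov's inequality, the required load exceeds the day's limit with probability at most $1/4$. Also $\Pr(\max_iG_i>H)\le n2^{-H}\le1/4$. Each full day thus succeeds with probability at least $1/2$. Allowing for the rest of the current day, $C_\star\le3H$.

*Uninformed teacher.* Draw the types independently and uniformly. During the first $k_0$ days, $(3/2)^{s_i}\le n12^{k_0}$. Since $d\ge2$,
$$s_i\le\frac{1/2+(\ln12)/60}{\ln(3/2)}\,d\ln n,\qquad\text{so}\qquad s_i\le s:=\lfloor1.34\,d\ln n\rfloor.$$
Let $v_i$ be the best probability of teaching learner $i$ on its own with $s-s_i$ further exercises, given its history and ignoring the deadline. Set $v_i=1$ if it is taught.

An untaught learner reveals only failures, so a strategy for one learner is a fixed list of exercises. A list with $a_j$ copies of exercise $j$ initially fails with probability $\frac1d\sum_j2^{-a_j}\ge2^{-s/d}\ge n^{-0.93}$. Thus initially $v_i\le1-n^{-0.93}$.

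The posterior on types remains a product. Given the history and the next instruction, the outcomes are therefore independent, and no $v_i$ increases in expectation. Hence $\prod_iv_i$ is a supermartingale over the first $k_0$ days, and
$$\Pr(\text{all are taught within }k_0\text{ days})\le(1-n^{-0.93})^n\le1/e.$$
For some assignment of types, the cost exceeds $k_0H\ge C_\star\,d\ln n/360$ with probability at least $1/2$.

**Part (b).** Only one learner starts untaught. We embed the standard hypercube argument for linear bandits (see, e.g., Shamir, 2015) in a random walk.

Put $m=d-1$, $\mathcal X=\{\pm m^{-1/2}\}^m$ and $\ell=\lceil200\ln(100m^4)\rceil$. The learner has a hidden $u\in\mathcal X$. It starts at $0$ on $\{0,\dots,\ell\}$ and has target $\ell$. It moves up with probability $0.4+0.3\langle x,u\rangle$. Otherwise it moves down, or stays put if at $0$. This kernel is linear in $\theta=(1,u)$. Playing $x=u$ gives drift at least $0.4$, so $C_\star\le2.5\ell$.

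Draw $u$ uniformly and consider $T=\lfloor m^2/800\rfloor$ steps, continuing the coin tosses with a fixed instruction after the target is reached. By the Azuma–Hoeffding inequality and a union bound, the following holds except with probability $T^2e^{-\ell/200}\le0.01$. On every interval of length at least $\ell$, the fraction of up-steps exceeds the average up-probability by at most $0.05$.

Let $q$ be the probability of reaching the target within $T$ steps. If it is reached, let $\bar x$ be the average instruction between the last visit to $0$ and arrival. Otherwise let $\bar x=0$. That final interval has length at least $\ell$ and a majority of up-steps. Outside the exceptional event, this forces $\langle\bar x,u\rangle\ge1/6$. Since always $\langle\bar x,u\rangle\ge-1$,
$$\mathbb E\langle\bar x,u\rangle\ge q/6-0.02.$$

Flipping one coordinate of $u$ changes each up-probability by $0.6/m$ within $[0.1,0.7]$. The KL divergence is therefore at most $4/m^2$ per step. By Pinsker's inequality, the two laws of the run differ by at most $\sqrt{2T/m^2}\le0.05$ in total variation.

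As $|\bar x_j|\le m^{-1/2}$, this gives $\mathbb E[\bar x_ju_j]\le0.05/m$ for each $j$. Hence $q\le0.42$. For some $u$, the cost is at least $m^2/800=\Omega(C_\star d^2/\log d)$ with probability at least $1/2$. ∎

## F Proof of Theorem 4

Use the confidence sets (1) with $\delta=1/K$. The proof of Lemma 1 is unaffected by restarts. In episode $k$, choose $P^k\in\prod_i\mathcal C_i$ minimizing $\mathrm{OPT}$, or any model if the product is empty. Run Algorithm 1 with $\kappa=\min\{1/100,\sqrt{\Xi/K}\}$. Write $D_i^k$ for $D_i(P_i^k,P_i^\star)$ in that episode.

On the event of Lemma 1, $\mathrm{OPT}(P^k)\le\mathrm{OPT}(P^\star)$. On that event Lemma 2 also applies with $\Gamma=4\beta(KH)=O(d\Lambda_K+\ln n)$. For each $\epsilon\in[1/K,1]$, it shows that $O(d\Lambda_K\Gamma/\epsilon)$ episodes have $D_i^k\ge\epsilon$. Thus
$$\sum_k\min\{1,D_i^k\}=\int_0^1\big|\{k:D_i^k\ge\epsilon\}\big|\,d\epsilon\le1+O(d\Lambda_K\Gamma\ln K)=O(\Xi).$$

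The complementary event has probability at most $1/K$. There the sum is at most $K$. Moreover, $\mathrm{OPT}(P^k)\le\mathrm{OPT}(P^\star)+n$ always holds, because a teacher can run the optimal policy for $P^\star$ on an entirely simulated class.

Summing Theorem 2 over episodes therefore bounds the regret by
$$n+3\kappa nK+O(n\,\Xi/\kappa)=O\big(n\sqrt{\Xi K}+n\,\Xi\big).\qquad∎$$
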